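# Tikhonov least squares on an ergodic orbit is an $L^2(\mu)$ approximator: a proof by comparison of norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart, Hook and Dawes showed that an Echo State Network, trained by Tikhonov least squares on one orbit of an ergodic dynamical system, approximates any square integrable target. We give a short proof of their theorem which never solves the least squares problem and takes no limit of its solutions. All possible residuals lie in one finite dimensional space. On that space the training error and the true error agree up to a factor tending to one, and the theorem follows from a single chain of inequalities. The regularisation parameter need not be small, and the estimate is uniform over any bounded range of it. As in the original proof, the length of the orbit is chosen after the size of the network. We show that this order is necessary.

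## 1. Introduction

An Echo State Network (ESN) is a recurrent neural network in which only a linear readout is trained (Jaeger, 2001; Maass et al., 2002). Inputs $z_k$ drive states $x_k\in\mathbb R^T$ through

$$x_{k+1}=\sigma(Ax_k+Cz_k+b),$$

where $A$, $C$ and $b$ are drawn at random once and for all. Given targets $u_k$, the readout $W\in\mathbb R^T$ is chosen to minimise

$$\sum_{k=0}^{\ell-1}|W^\top x_k-u_k|^2+\lambda|W|^2 .$$

Suppose the inputs and targets are read off one orbit of an ergodic system with invariant measure $\mu$. The main result of Hart, Hook and Dawes (2021, Theorem 3.6), whose paper we call HHD, says that the trained network then approximates the target function in $L^2(\mu)$.

Their proof follows the minimiser as $\ell\to\infty$. It differentiates the limiting loss, solves the normal equations, appeals to continuity of the map sending a function to its minimiser, and splits the error into three parts. The later treatments by Hart (2021, Section 5.3) and Hart et al. (2021) also rest on continuity of that map. A related argument of Klus et al. (2016) and Korda and Mezić (2018, Lemma 1) passes to the limit in the normal equations themselves. It treats the unpenalised problem and needs an invertible limiting Gram matrix, which HHD do not assume.

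The proof below uses none of these steps. All it needs to know about the trained readout is that its loss is no larger than that of one fixed competitor.

The method is borrowed from approximation theory, where a comparison of sampled and continuous norms is called a Marcinkiewicz–Zygmund inequality or a restricted isometry property. Cohen et al. (2013) and Gröchenig (2020) use such comparisons to analyse least squares. The closest precedent is Eigel et al. (2022, Theorem 2.12 and Remark 2.18), where the unpenalised form of our chain (5) appears, with the comparison obtained from concentration inequalities for independent samples. Convergence of Gram matrices along an orbit is also well known (Arbabi and Mezić, 2017). Our contribution is to observe that these two ideas, applied to the span of the features *and the target*, give the whole theorem, including the penalty and singular Gram matrices.

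Section 2 fixes the ergodic terminology. Section 3 contains the proof, which consists of Lemma 3.1 and Theorem 3.5. Section 4 compares our statement with the printed one. On three points we follow the proof in HHD rather than the literal wording, and in each case we show that the literal reading is false. Section 5 concludes.

## 2. Preliminaries on time averages

Throughout, $M$ is a topological space, $\mu$ is a Borel probability measure on $M$, and $\phi:M\to M$ is a homeomorphism preserving $\mu$. Functions are defined at every point, since we shall sample them. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mu)$ norm. Given $m_0\in M$, put

$$\langle s\rangle_\ell=\frac1\ell\sum_{k=0}^{\ell-1}s(\phi^k(m_0)),\qquad \|h\|_\ell^2=\langle h^2\rangle_\ell .$$

**Definition 2.1.** (Generic point) The point $m_0$ is *generic for* a set $S$ of integrable functions if

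$$\lim_{\ell\to\infty}\langle s\rangle_\ell=\int_M s\,d\mu\qquad\text{for all } s\in S. \tag{1}$$

**Definition 2.2.** (Ergodic) The map $\phi$ is *ergodic* if each invariant Borel set has measure $0$ or $1$.

**Theorem 2.3.** (Birkhoff, 1931) *If $\phi$ is ergodic and $S$ is a countable set of integrable functions, then $\mu$-almost every point is generic for $S$.*

HHD use genericity through their Proposition 2.2, which grants (1) for every integrable $s$. We need it only for a countable set $S$ that does not depend on $m_0$. Our result therefore holds at every point that is generic in their sense, and also at $\mu$-almost every point.

## 3. A short proof of the training theorem

### 3.1. Preliminaries

Genericity gives $\|h\|_\ell\to\|h\|$ for one function $h$ at a time. The trained residual changes with $\ell$, so we need this convergence uniformly on a finite dimensional space.

**Lemma 3.1.** (Comparison of norms) *Let $E$ be the span of finitely many square integrable functions on $M$. There is a finite set $S_E$ of integrable functions such that, whenever $m_0$ is generic for $S_E$, there are numbers $\eta_\ell\to0$ with*

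$$(1-\eta_\ell)\|h\|^2\le\|h\|_\ell^2\le(1+\eta_\ell)\|h\|^2\qquad\text{for all }h\in E,\ \ell\ge1. \tag{2}$$

*Proof.* By Gram–Schmidt there are orthonormal $e_1,\dots,e_r\in E$ and a null set $Z$ outside which each of the spanning functions is a linear combination of the $e_i$. Replacing $Z$ by $\bigcup_{k\in\mathbb Z}\phi^k(Z)$, we may take $Z$ to be invariant. Let $S_E$ consist of $1_Z$ and the products $e_ie_j$.

Since $1_Z(m_0)=\langle 1_Z\rangle_\ell\to0$, the orbit of $m_0$ avoids $Z$. So each $h\in E$ equals some $\sum_i a_ie_i$ both almost everywhere and on the orbit. As $|a_ia_j|\le\sum_n a_n^2=\|h\|^2$,

$$\Big|\|h\|_\ell^2-\|h\|^2\Big|=\Big|\sum_{i,j}a_ia_j\big(\langle e_ie_j\rangle_\ell-\delta_{ij}\big)\Big|\le\|h\|^2\sum_{i,j}\big|\langle e_ie_j\rangle_\ell-\delta_{ij}\big| .$$

Take $\eta_\ell$ to be the last sum, which tends to $0$ by (1). ∎

### 3.2. Echo State Networks

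We recall the two notions in which HHD phrase their theorem.

**Definition 3.2.** (State synchronisation map) Let $G:\mathbb R^N\times\mathbb R^d\to\mathbb R^N$ be a state map and $\omega:M\to\mathbb R^d$ a continuous observation function. A *state synchronisation map* (SSM) for $G$ is a continuous $f:M\to\mathbb R^N$ with $f=G(f\circ\phi^{-1},\omega)$.

Thus $f(m)$ is the state of the synchronised network just after it receives the input $\omega(m)$.

**Definition 3.3.** (Linear universal approximators) Let $\nu$ be a finite Borel measure on $\mathbb R^N\times\mathbb R^d$. Maps $F_T:\mathbb R^N\times\mathbb R^d\to\mathbb R^T$, $T\in\mathbb N$, with components in $L^2(\nu)$, form a class of *linear universal approximators* on $L^2(\nu)$ if

$$\lim_{T\to\infty}\ \inf_{W\in\mathbb R^T}\|W^\top F_T-v\|_{L^2(\nu)}=0\qquad\text{for every }v\in L^2(\nu).$$

The training theorem takes this property as a hypothesis, so its proof does not use the next proposition. We include the proposition to confirm that random ESNs are covered. The argument is standard; compare the Random Universal Approximation Theorem of Hart, Hook and Dawes (2020).

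**Proposition 3.4.** *Let $\sigma:\mathbb R\to\mathbb R$ be bounded, continuous and nonconstant, and let $F_T(x,z)=\big(\sigma(A_jx+C_jz+b_j)\big)_{j\le T}$. Suppose the parameters $(A_j,C_j,b_j)$, $j>N$, are independent and identically distributed with full support in $\mathbb R^{N+d+1}$. Then, almost surely, $(F_T)$ is a class of linear universal approximators on $L^2(\nu)$ for every finite Borel measure $\nu$.*

*Proof.* Almost surely the parameters visit every rational ball, so they are dense. By dominated convergence, the closed span of the neurons in $L^2(\nu)$ then contains every function $\xi\mapsto\sigma(a^\top\xi+\beta)$ on $\mathbb R^{N+d}$. Hornik (1991, Theorem 1) shows that these functions span a dense subspace of $L^2(\nu)$ whenever $\sigma$ is bounded and nonconstant and $\nu$ is finite. The spans of the components of $F_T$ increase with $T$, so the claim follows. ∎

In the ESN of HHD only the first $N$ neurons are fed back. The state map is $s_T\circ F_T$, with $s_T$ the projection onto the first $N$ coordinates, and so it has the same SSM for every $T$.

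### 3.3. The training theorem

In words, the proof runs as follows. Universality supplies a readout $W_*$ with small true error, and so with small training error. The trained readout does at least as well on the data, apart from a penalty of order $1/\ell$. By Lemma 3.1 its true error is then small too.

**Theorem 3.5.** *Let $\phi$ be ergodic, let $\omega\in C^0(M,\mathbb R^d)$ and let $u\in L^2(\mu)$. Let $F_T:\mathbb R^N\times\mathbb R^d\to\mathbb R^T$ and $s_T:\mathbb R^T\to\mathbb R^N$ be maps such that, for all large $T$, the state maps $s_T\circ F_T$ admit an SSM $f$ which is a homeomorphism onto its image. Put*

$$y=(f\circ\phi^{-1},\omega),\qquad \nu=\mu\circ y^{-1},\qquad g_T=F_T\circ y,$$

*and suppose $(F_T)$ is a class of linear universal approximators on $L^2(\nu)$. Let $E_T$ be the span of $u$ and the components of $g_T$, and let $m_0$ be generic for the countable set $\bigcup_TS_{E_T}$. Let $W_\ell\in\mathbb R^T$ be any minimiser of*

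$$\sum_{k=0}^{\ell-1}\big|W^\top g_T(\phi^k(m_0))-u(\phi^k(m_0))\big|^2+\lambda|W|^2. \tag{3}$$

*Then for every $\epsilon>0$ there is a $T_0$ with the following property. For every $T>T_0$ and every $\lambda^*>0$ there is an $\ell_0$ such that*

$$\|W_\ell^\top g_T-u\|^2<\epsilon\qquad\text{for all }\ell>\ell_0\text{ and all }\lambda\in[0,\lambda^*).$$

*Proof.* By the definition of $\nu$, the map $v\mapsto v\circ y$ is a linear isometry from $L^2(\nu)$ into $L^2(\mu)$. The map $y$ is a homeomorphism onto its image, with inverse $(x,z)\mapsto\phi(f^{-1}(x))$, so every Borel subset of $M$ is the preimage under $y$ of a Borel set. The range of the isometry is thus a closed subspace containing all indicator functions, and so contains $u$. Universality now gives a $T_0$ such that for each $T>T_0$ some $W_*\in\mathbb R^T$ satisfies

$$\|W_*^\top g_T-u\|^2<\epsilon. \tag{4}$$

Fix such a $T$. Every residual $W^\top g_T-u$ lies in $E_T$. Using (2), then the minimality of $W_\ell$ in (3), and then (2) again, we get

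$$\begin{aligned}
(1-\eta_\ell)\,\|W_\ell^\top g_T-u\|^2&\le\|W_\ell^\top g_T-u\|_\ell^2\\
&\le\|W_*^\top g_T-u\|_\ell^2+\frac{\lambda}{\ell}|W_*|^2\\
&\le(1+\eta_\ell)\,\|W_*^\top g_T-u\|^2+\frac{\lambda^*}{\ell}|W_*|^2 .
\end{aligned} \tag{5}$$

For large $\ell$ we may divide by $1-\eta_\ell>0$. The resulting bound does not depend on $\lambda$, and it tends to the left side of (4). It is therefore less than $\epsilon$ for all $\ell$ beyond some $\ell_0$. ∎

Sometimes the penalty $\lambda|W|^2$ is added to the *averaged* training error, as in the limiting loss of HHD and in Hart et al. (2021). The same proof covers this convention. In (5) the factors $1/\ell$ disappear, and we choose $\lambda^*$ so small that $\|W_*^\top g_T-u\|^2+\lambda^*|W_*|^2<\epsilon$. Once again a single $\ell_0$ serves all $\lambda\in[0,\lambda^*)$.

## 4. The original statement cannot be read more strongly

The sum in Theorem 3.6 of HHD ends at $\ell$ rather than $\ell-1$, which only shifts $\ell_0$. Three other points deserve comment. Below, $p_1=1,p_2,p_3,\dots$ are the monomials in two real variables $(x,z)$. By the Weierstrass theorem their span is dense in $L^2$ of every finite Borel measure on a compact set.

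### 4.1. The orbit length must depend on the network size

The printed statement introduces $\lambda^*$, $\ell_0$ and $T_0$ together. Its proof chooses $\lambda^*$ after $T$, and $\ell_0$ after both $T$ and $\lambda$. Theorem 3.5 improves on this, since $\lambda^*$ is arbitrary and $\ell_0$ is uniform in $\lambda<\lambda^*$. The remaining dependence of $\ell_0$ on $T$ cannot be removed.

**Example 4.1.** Let $M$ be a single point and $N=d=1$. Take $u=1$, $\omega=0$ and $s_T=0$, so that $f=0$. Let $F_T=(p_1,\dots,p_T)/T$. All the hypotheses of HHD hold. Here $g_T=(1/T,0,\dots,0)$, and minimising (3) gives

$$W_\ell^\top g_T=\frac{\ell}{\ell+\lambda T^2}.$$

For any fixed $\ell$ and $\lambda>0$, the error tends to $1$ as $T\to\infty$.

### 4.2. Universality must refer to the law of the data

HHD assume universality on $L^2(C\times K)$ for all compact $C$ and $K$, without naming a measure. Their proof applies this assumption to $\nu$, which they call $\mu'$, and their Lemma 3.1 requires square integrable features. That is exactly our hypothesis. When $y(M)$ is bounded, for instance when $M$ is compact, it is their assumption for the measure $\nu$ on a single set $C\times K\supset y(M)$.

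No weaker approximation property can suffice, because the conclusion of Theorem 3.5 for all targets $u$ implies universality on $L^2(\nu)$. The two obvious alternative readings do fail.

**Example 4.2.** (Lebesgue measure) In Example 4.1 take $F_T=(p_2,\dots,p_{T+1})$ instead. Polynomials vanishing at the origin are dense in the Lebesgue $L^2$ space of every compact set. But $g_T=0$, so the error is always $1$.

**Example 4.3.** (Unbounded data) Take an irrational rotation of $\mathbb R/2\mathbb Z$ with normalised Lebesgue measure, and delete the two-sided orbit of $1$. Regard what remains as a set $M\subset(-1,1)$. Let $\omega=\operatorname{artanh}$, which is unbounded, square integrable and of mean zero. Let $F_T=(z,q_1,\dots,q_{T-1})$ and let $s_T$ select the first coordinate, so that $f=\omega$. Here $q_j$ equals $p_j$ on $[-T,T]^2$, and outside this square it equals the constant that makes $\int q_j\,d\nu=0$. Such a constant exists because $\nu$ gives the outside positive mass.

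These maps are universal for every finite measure on every compact set. Yet $u=1$ is orthogonal to all components of $g_T$, so the error is at least $1$.

### 4.3. Genericity must involve the target

One might take "generic" to mean only that (1) holds for bounded continuous functions. This is weaker than the property HHD use, and it is not enough for an $L^2$ target.

**Example 4.4.** Suppose the orbit of $m_0$ is equidistributed and has measure zero, as for any irrational rotation of the circle. Let $u$ be $0$ on the orbit and $1$ elsewhere. Then $W_\ell=0$ for every $\lambda>0$, and the error is $1$.

## 5. Conclusions and future work

The training theorem follows from the comparison (2) and the definition of a minimiser. No derivative, matrix inverse or continuity of minimisers is needed.

This route also avoids two steps of the original proof that need repair. One applies the triangle inequality to squared norms. The other is Lemma 3.1 of HHD, which retains the penalty in the limit although its weight is $\lambda/\ell$. For a single feature $g=u=1$ the minimiser is $\ell/(\ell+\lambda)$, which tends to $1$ and not to $1/(1+\lambda)$. The correct limit can be read from (5). Take $W_*^\top g_T$ to be the orthogonal projection of $u$ onto the span of the features. Then (5) and Pythagoras' theorem show that $W_\ell^\top g_T$ converges to this projection in $L^2(\mu)$.

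The orbit enters (5) only through $\eta_\ell$, a finite sum of errors in time averages. Any rate of convergence for those averages therefore gives a bound on $\ell_0$. It would be interesting to learn how $\eta_\ell$ depends on $T$ for random ESNs driven by a specific system, such as the Lorenz attractor.

## References

Arbabi, H., Mezić, I., 2017. Ergodic theory, dynamic mode decomposition, and computation of spectral properties of the Koopman operator. *SIAM J. Appl. Dyn. Syst.* 16, 2096–2126.

Birkhoff, G.D., 1931. Proof of the ergodic theorem. *Proc. Natl. Acad. Sci. USA* 17, 656–660.

Cohen, A., Davenport, M.A., Leviatan, D., 2013. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 819–834.

Eigel, M., Schneider, R., Trunschke, P., 2022. Convergence bounds for empirical nonlinear least-squares. *ESAIM Math. Model. Numer. Anal.* 56, 79–104. Numbering as in arXiv:2001.00639.

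Gröchenig, K., 2020. Sampling, Marcinkiewicz–Zygmund inequalities, approximation, and quadrature rules. *J. Approx. Theory* 257, 105455.

Hart, A.G., 2021. *Reservoir Computing with Dynamical Systems.* PhD thesis, University of Bath. arXiv:2111.14226.

Hart, A.G., Hook, J.L., Dawes, J.H.P., 2020. Embedding and approximation theorems for echo state networks. *Neural Networks* 128, 234–247.

Hart, A.G., Hook, J.L., Dawes, J.H.P., 2021. Echo State Networks trained by Tikhonov least squares are $L^2(\mu)$ approximators of ergodic dynamical systems. *Physica D* 421, 132882. arXiv:2005.06967.

Hart, A.G., Olding, K.R., Cox, A.M.G., Isupova, O., Dawes, J.H.P., 2021. Using Echo State Networks to approximate value functions for control. arXiv:2102.06258.

Hornik, K., 1991. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 251–257.

Jaeger, H., 2001. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.

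Klus, S., Koltai, P., Schütte, C., 2016. On the numerical approximation of the Perron–Frobenius and Koopman operator. *J. Comput. Dyn.* 3, 51–79.

Korda, M., Mezić, I., 2018. On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.* 28, 687–710.

Maass, W., Natschläger, T., Markram, H., 2002. Real-time computing without stable states: a new framework for neural computation based on perturbations. *Neural Comput.* 14, 2531–2560.
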